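# Non-smooth optimal solutions of Gaussian joint chance-constrained programs

Claude

*Autonomous unpublished manuscript*

This article asks whether the optimal solution of a Joint Chance-Constrained Program (JCCP) can be expected to lie where the probability function is differentiable. Consider $m\ge2$ linear constraints, $d$ decision variables, $k\ge2$ normal parameters, and a risk level below $1/2$. If $d\le k$, then for generic data the probability function is continuously differentiable wherever the chance constraint is active. If $d>k$, there is an open set of data on which two constraints become identical at every optimal solution, and differentiability fails there.

Such ties are shown to be typical in a family of convex random instances. In this family each constraint has its own $k$ decision variables, the objective is linear and random, and the risk level is below an explicit threshold. For fixed $k$, a positive fraction of the constraints duplicate others at the optimum, except with probability exponentially small in $m$. With standard normal objective coefficients, the expected number of distinct constraints has exact order $m^{1/5}$ when $k=2$, and order at least $m/\log m$ when $k\ge6$. The same conclusions hold for the $\varepsilon$-approximations of such instances.

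**Keywords:** Joint chance-constrained program, non-smooth optimization, generic properties, random instances

## 1. Introduction

A planner who must meet several random requirements at once often controls how their failures are correlated. Two situations illustrate this.

1. Several funds are exposed to the same market factors. Their owner chooses the portfolios and requires that, with high probability, no fund breaches its loss limit.
2. Several depots share stock through shipments that depend affinely on demand. The shipment rules must serve every depot with high probability.

Both lead to the linear JCCP

$$
\underset{x\in X}{\text{minimize}}\ \ h(x),\qquad \text{subject to}\ \ p(x):=\Pr\Big\{\max_{1\le i\le m}c_i(x,\xi)>0\Big\}\le\alpha, \tag{1}
$$

where $c_i(x,\xi)=a_i(x)^{\mathrm T}\xi-b_i(x)$, the maps $a_i,b_i$ are affine, and $X\subset\Re^d$ and $h$ are convex. Throughout, $\xi$ is standard normal in $\Re^k$ with $k\ge2$.

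Hong *et al.* (2011) solved JCCPs through an $\varepsilon$-approximation, assuming that $\max_i c_i$ is almost surely differentiable at every $x$. Hu *et al.* (2013) removed this assumption by logarithm-sum-exponential smoothing. They also remarked that it is hard to tell beforehand whether a JCCP is smooth. For continuous $\xi$, their example of non-smoothness is a pair of constraints that coincide at $x=0$. This leaves a basic question. Is such a coincidence an accident that a small change of the data removes, or does optimization seek it out?

Earlier work describes the probability function at a given point. Van Ackooij and Henrion (2017) obtained subgradient formulas for Gaussian inequality systems and proved differentiability under a rank-two constraint qualification. Hantoute *et al.* (2019) developed more general subdifferential formulas. Cui *et al.* (2022) gave algorithms that tolerate non-smoothness. To our knowledge, no earlier result determines whether, or how often, optimal solutions lie at the non-smooth points.

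The mechanism we study is simple. Two constraints that fail on the same event use the risk budget only once, and separating them costs probability at first order. We show that the resulting ties can survive all small perturbations exactly when $d>k$ (Theorem 1). Our main results concern convex random instances with $d=mk$. There, a smooth optimum is exponentially unlikely as $m$ grows (Theorem 2). With two random parameters and standard normal objective coefficients, the $m$ constraints collapse to about $m^{1/5}$ distinct ones (Theorem 3).

The closest analogue we know is the coalescence of optimal eigenvalues (Pataki, 1998). The stability of kinks under perturbation is the subject of partial smoothness (Lewis, 2002). The convexity we use is due to van Ackooij and Malick (2019); see also Laguel *et al.* (2021). The proof of Theorem 2 is a continuous version of the switching method of combinatorics. Theorem 3 borrows two ideas from shape-restricted regression: counting pieces by Stein's identity (Meyer and Woodroofe, 2000), and entropy bounds for fitted support functions (Gardner *et al.*, 2006).

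Section 2 identifies the non-smooth points, Section 3 studies their stability, and Section 4 treats random instances. Section 5 concludes. The longer proofs are collected in the Appendix.

## 2. Background

### 2.1. *A spherical-radial formula*

When $b_i(x)>0$, we call $y_i=a_i(x)/b_i(x)$ the $i$th *row*. If $\alpha<1/2$, then $b_i(x)>0$ at every feasible $x$ with $(a_i(x),b_i(x))\ne0$. For $y=(y_1,\ldots,y_m)$, let $K$ be the convex hull of $0,y_1,\ldots,y_m$. Its support function is

$$H(u)=\max\{0,y_1^{\mathrm T}u,\ldots,y_m^{\mathrm T}u\}.$$

Let $\sigma$ be the uniform probability measure on the unit sphere, and consider

$$F(y)=\int\psi(H(u))\,d\sigma(u). \tag{2}$$

With $R=\|\xi\|$ and $\psi(t)=\psi_0(t):=\Pr\{tR>1\}$, we have $p(x)=F(y)$.

Now let $b_i\equiv1$, $c=\max_i c_i$ and $0<\varepsilon<1$. The $\varepsilon$-approximation replaces $p$ by $\varepsilon^{-1}(E[c+\varepsilon]^+-E[c]^+)$. This is Equation (2) with

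$$\psi(t)=\psi_\varepsilon(t):=\int_0^1\psi_0\Big(\frac{t}{1-\varepsilon s}\Big)\,ds.$$

The algorithm of Hong *et al.* (2011) linearizes $g_2=E[c]^+$, which is Equation (2) with $\psi(t)=E[tR-1]^+$. In all three cases $\psi'$ is bounded and continuous, $\psi'(0)=0$, and $\psi'(t)>0$ for $t>0$.

### 2.2. *Ties*

The *cell* of a vertex $z$ of $K$ is $S_z=\{u:\|u\|=1,\ z^{\mathrm T}u=H(u)\}$. Every cell has positive measure. For almost every $u$, a single vertex maximizes $z^{\mathrm T}u$ over $K$.

We say that rows $i\ne l$ are *tied* if $y_i=y_l$ is a non-zero vertex of $K$. In that case the two constraints define the same facet of the set of safe outcomes. The next proposition is an elementary case of the subgradient formulas cited above.

**Proposition 1.** *For each of the three choices of $\psi$, the directional derivative of $F$ is*

$$F'(y;v)=\sum_{z}\int_{S_z}\psi'(H(u))\max_{i:\,y_i=z}v_i^{\mathrm T}u\;d\sigma(u), \tag{3}$$

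*where $z$ ranges over the non-zero vertices. The function $F$ is differentiable at $y$ if and only if there is no tie. It is continuously differentiable where the rows are distinct.*

**Proof.** The integrand in Equation (2) is Lipschitz in $y$, uniformly in $u$. Dominated convergence and $\psi'(0)=0$ give Equation (3). Without ties, this expression is linear in $v$, so the Lipschitz function $F$ is differentiable. If rows $i$ and $l$ are tied at $z$ and $v_i\neq v_l$, then

$$F'(y;v)+F'(y;-v)\ge\int_{S_z}\psi'(H)\,|(v_i-v_l)^{\mathrm T}u|\,d\sigma>0. \tag{4}$$

If the rows are distinct, the maximizing index is locally constant in $y$ for almost every $u$ with $H(u)>0$. Dominated convergence then gives continuity of the gradient. ■

## 3. Ties at optimal solutions

### 3.1. *Generic data*

By the *data* of Problem (1) we mean the coefficients of all the $a_i$ and $b_i$, together with those of $h$ when $h$ is linear.

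**Theorem 1.** *Let $m\ge2$.*

(a) *Suppose $d\le k$. For almost all data and all but finitely many $\alpha\in(0,1/2)$, the function $p$ is continuously differentiable near every $x$ with $p(x)=\alpha$.*

(b) *Suppose $d>k$, $\alpha\in(0,1/2)$, $X=[-1,1]^d$, and $h$ is linear. There is a non-empty open set of data for which optimal solutions exist and, at each of them, the chance constraint is active, two rows are tied, and $p$ is not differentiable.*

The proof is in the Appendix. Theorem 1 shows that smoothness can be justified by genericity alone only when decision variables do not outnumber random parameters.

### 3.2. *Affine decision rules*

The structure of a model can also force a tie.

**Proposition 2.** *Suppose that $x$ includes the coefficients $(w,w_0)\in\Re^{k+1}$ of a decision rule, which are absent from $h$ and unrestricted by $X$. Suppose they enter $c_i$ only through a term $B_i(w^{\mathrm T}\xi+w_0)$, where at most three of the constants $B_i$ are non-zero. Let $x$ be a local minimizer of Problem (1) that does not minimize $h$ over $X$, and let all $b_i(x)>0$. If some row with $B_i\ne0$ is a non-zero vertex of $K$, then there is a tie at $x$.*

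**Proof.** Suppose there is no tie, so that $p$ is differentiable at $x$. Its gradient in $(w,w_0)$ must vanish. Otherwise we could lower $p$ at no cost and then use the slack to lower $h$.

For each row that is a non-zero vertex, put $M_i=\int_{S_{y_i}}\psi_0'(H)u\,d\sigma$ and $\bar\xi_i=M_i/(y_i^{\mathrm T}M_i)$. By Equation (3), summing over these rows,

$$\sum_i\frac{B_i\,y_i^{\mathrm T}M_i}{b_i}\,(\bar\xi_i,1)=0.$$

The definition of a cell gives $y_i^{\mathrm T}\bar\xi_i=1>y_i^{\mathrm T}\bar\xi_l$ for $l\ne i$. Thus the points $\bar\xi_i$ are distinct and none lies between two others. Any three or fewer of the vectors $(\bar\xi_i,1)$ are therefore linearly independent, which is a contradiction. ■

A costless, uncapacitated shipment between two depots has this form. It appears in two stock constraints and in its own sign constraint. Shipments that are identically zero should be deleted before the proposition is applied.

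## 4. Ties in random instances

An open set of data may be very small. We now show that ties are the usual outcome in the first example of Section 1.

### 4.1. *The model*

Fix $\varepsilon\in[0,1)$, where $\varepsilon=0$ stands for the JCCP itself. Put $\psi=\psi_\varepsilon$ and $\rho=(1-\varepsilon)/\sqrt{k+1}$. Consider

$$
(\mathrm R_m)\qquad \text{maximize}\ \ \sum_{i=1}^m q_i^{\mathrm T}y_i,\qquad\text{subject to}\ \ F(y)\le\alpha,\quad \|y_i\|\le\rho,\ \ i=1,\ldots,m .
$$

Here fund $i$ holds the portfolio $y_i\in\Re^k$, earns $q_i^{\mathrm T}y_i$, and breaches its limit if $y_i^{\mathrm T}\xi>1$.

Since $\psi_0'(t)$ is proportional to $t^{-k-1}e^{-1/(2t^2)}$, we have $\psi''>0$ on $(0,\rho)$. Hence Problem $(\mathrm R_m)$ is convex. Let $\Phi$ denote the standard normal distribution function.

**Assumption 1.** The vectors $q_i$ are independent with a common positive continuous density $f$, and $Ee^{s\|q_1\|}<\infty$ for some $s>0$. Moreover, either

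(i) $0<\alpha<1-\Phi(1/\rho)$, or

(ii) $f$ is rotation invariant and $0<\alpha<\psi(\rho)$.

In case (i) the bounds $\|y_i\|\le\rho$ are redundant, because $F(y)\ge1-\Phi(1/\|y_i\|)$. For $\varepsilon=0$, the threshold in case (ii) is $\Pr\{\chi_k^2>k+1\}$. It equals $e^{-3/2}\approx0.22$ for $k=2$ and tends to $1/2$ as $k\to\infty$.

The optimal value $V$ is the support function of the feasible set, evaluated at $q=(q_1,\ldots,q_m)$. It is differentiable almost everywhere, so the optimal solution is almost surely unique. Let $N_m$ be the number of distinct rows in this solution. Under individual chance constraints, $y_i$ would be a positive multiple of $q_i$, and all $m$ rows would differ almost surely.

From now on, $c$ and $C$ denote positive constants. They may depend on $k,\alpha,\varepsilon$ and $f$, but not on $m$.

### 4.2. *Optimality conditions*

**Lemma 1.** *Suppose $q\ne0$ and all $\|y_i\|<\rho$. Then $y$ is optimal for Problem $(\mathrm R_m)$ if and only if $F(y)=\alpha$ and*

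$$q_i=\lambda\int\psi'(H(u))\,\theta_i(u)\,u\;d\sigma(u),\qquad i=1,\ldots,m, \tag{5}$$

*for some $\lambda>0$ and measurable $\theta_i\ge0$, where $\sum_i\theta_i=1$ on $\{H>0\}$ and $\theta_i(u)=0$ unless $y_i^{\mathrm T}u=H(u)$.*

**Proof.** Extend $\psi$ affinely beyond $\rho$, so that $F$ is finite and convex everywhere. The subdifferential of such an integral is the integral of the subdifferentials (Shapiro *et al.*, 2009, Theorem 7.47). Thus Equation (5) says that $q\in\lambda\,\partial F(y)$. These are the Karush–Kuhn–Tucker (KKT) conditions, and $y=0$ is a Slater point. ■

The functions $\theta_i$ divide each cell among the rows tied at its vertex. Different divisions produce different data $q$ with the same optimal solution. The next theorem comes from measuring how much of the data space they fill.

### 4.3. *The number of distinct constraints*

**Theorem 2.** *Suppose that Assumption 1 holds. There is $\gamma>0$, independent of $m$, such that the following holds with probability at least $1-Ce^{-cm}$. The optimal solution of Problem $(\mathrm R_m)$ is unique, the bounds $\|y_i\|\le\rho$ are inactive, every row is a non-zero vertex of $K$, and*

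$$N_m\le(1-\gamma)m.$$

By Equations (3) and (4), the identity $F'(y;v)=-F'(y;-v)$ then holds only on a subspace of dimension $kN_m$. The kink at the optimum therefore has codimension at least $\gamma d$, where $d=mk$. The same is true of $g_2$. In particular, the Taylor step of Hong *et al.* (2011) is undefined at the solution of the $\varepsilon$-approximation.

With two random parameters the collapse is much stronger.

**Theorem 3.** *Suppose that the $q_i$ are independent standard normal vectors and $0<\alpha<\psi(\rho)$. For all sufficiently large $m$:*

(a) *if $k=2$, then $c\,m^{1/5}\le E[N_m]\le C\,m^{1/5}$;*

(b) *if $k\ge6$, then $E[N_m]\ge c\,m/\log m$.*

Part (a) implies that, for $k=2$, all but a vanishing fraction of the funds hold exactly the same portfolio as another fund. Part (b) shows that for $k\ge6$ the bound of Theorem 2 cannot be improved by more than a logarithmic factor.

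These theorems also cover dense random data. Consider maximizing a fixed non-zero linear function $e^{\mathrm T}x$ over $\Re^{mk}$, subject to $\Pr\{\xi^{\mathrm T}A_ix\le1\text{ for all }i\}\ge1-\alpha$. Let the $k\times mk$ matrices $A_i$ have independent standard normal entries, and stack them into a square matrix $A$. The substitution $y=Ax$ gives the objective vector $A^{-\mathrm T}e$, whose direction is uniform. If $\alpha<1-\Phi(\sqrt{k+1})$, the optimal rows thus have the same law as in Theorem 3 with $\varepsilon=0$.

Finally, the ties are hidden in the smoothed problem of Hu *et al.* (2013). Its constraint function is differentiable and symmetric in the rows. At a KKT point with inactive bounds, $y_i=y_l$ would therefore force $q_i=q_l$. The ties appear only in the limit as the smoothing parameter tends to zero.

## 5. Conclusions

For linear Gaussian JCCPs with more decision variables than random parameters, non-smoothness at the optimum can survive every small perturbation of the data. In the random instances of Section 4 it occurs with overwhelming probability. Methods that allow for non-smoothness are therefore relevant even when the distribution is normal.

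The proofs of Theorems 2 and 3 rely on convexity and on each constraint having its own variables. We have not treated non-convex instances or dense random data with $d<mk$. The order of $N_m$ for $k=3,4,5$ also remains open.

## Appendix

### A1: Proof of Theorem 1

(a) Let $D$ be the dimension of the data space and fix $i\ne l$. Map (data, $x$) to the $2\times(k+1)$ matrix with rows $(a_i(x),b_i(x))$ and $(a_l(x),b_l(x))$. This map is a submersion, because the constant terms are free. Matrices of rank at most one form an algebraic set of codimension $k$. Its preimage has dimension $D+d-k\le D$, so the fiber over almost all data is finite.

Similarly, $(a_i(x),b_i(x))=0$ defines a set of dimension $D+d-k-1<D$. Its fiber over almost all data is empty.

Fix data outside these null sets, and exclude the values of $p$ at the finitely many exceptional points. If $p(x)=\alpha<1/2$, then all $b_i(x)>0$ and the rows are distinct. Proposition 1 applies.

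(b) Write $x=(s,v,x')$ with $s\in\Re$ and $v\in\Re^k$. Put $\tau=1/\Phi^{-1}(1-\alpha)$, and let $e_1$ be the first unit vector. Take the base data

$$h=-s,\qquad b_i=1,\qquad a_{1,2}=\tau(1+s/2)e_1\pm v,\qquad a_i=0\quad(i\ge3).$$

Then $H(u)=[\tau(1+s/2)e_1^{\mathrm T}u+|v^{\mathrm T}u|]^+$. Hence $p\ge1-\Phi\big(1/(\tau(1+s/2))\big)$, with equality exactly when $v=0$. The optimal solutions are the points with $(s,v)=0$. The points with $s<0$ and $v=0$ are strictly feasible.

Near the base data, $p$ is jointly continuous in the data and $x\in X$. By compactness and strict feasibility, optimal solutions exist and satisfy $(s,v)\to0$ as the data tend to the base data. At these solutions $y_1,y_2\to\tau e_1$, the other rows tend to zero, and the derivative of $x\mapsto y$ tends to its base value. The chance constraint is active, since otherwise $s$ could be increased.

Suppose $y_1\ne y_2$ at such a solution, and let $w=(y_1-y_2)/\|y_1-y_2\|$. On $\{e_1^{\mathrm T}u\ge1/2\}$, the maximum defining $H$ is attained by $y_1$ or $y_2$. Equation (3) gives

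$$F'\big(y;(-w,w,0,\ldots,0)\big)\le-\int_{e_1^{\mathrm T}u\ge1/2}\psi_0'(H)\,|w^{\mathrm T}u|\,d\sigma\le-c_0,$$

with $c_0>0$ independent of $w$ and of the nearby data.

Along the direction $(\eta,-w,0)$, the derivative of $p$ is therefore at most $-c_0+O(\eta)+o(1)$. The derivative of $h$ is $-\eta+o(1)$. For a small fixed $\eta>0$ and data near the base data, both are negative. This contradicts optimality.

Thus $y_1=y_2$. This point is a non-zero vertex, being the unique maximizer of $e_1^{\mathrm T}z$ over $K$. The derivative of $x\mapsto y_1-y_2$ is non-zero, so Equation (4) shows that $p$ is not differentiable. ■

### A2: Preliminary estimates

Write $q_i=r_iu_i$ with $r_i=\|q_i\|$, and define $t_0\in(0,\rho)$ by $\psi(t_0)=\alpha$. Let $H$ correspond to the optimal solution and put $\Delta=H-t_0$. For functions on the sphere, $\|\cdot\|_2$ is the $L^2(\sigma)$ norm.

Replacing a row by any point of $K$ preserves feasibility. The rows $t_0u_i$ are also feasible. Therefore

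$$u_i^{\mathrm T}y_i=H(u_i),\qquad t_0\sum_i r_i\le V=\sum_i r_iH(u_i)\le\rho\sum_i r_i. \tag{A1}$$

Let $\mathcal G$ be the set of functions $\tilde H-t_0$, where $\tilde H$ is the support function of a compact convex set that contains $0$ and lies in the ball of radius $\rho$. This set is convex, contains $0$, and is compact in the supremum norm. For $G\in\mathcal G$, define

$$Z_1(G)=\sum_i\Big(r_iG(u_i)-E[r_1]\int G\,d\sigma\Big).$$

Strict convexity and $\psi''(t_0)>0$ give $\psi(t)\ge\alpha+\psi'(t_0)(t-t_0)+c(t-t_0)^2$ on $[0,\rho]$. Feasibility then implies $\int\Delta\,d\sigma\le-c\|\Delta\|_2^2$. With Equation (A1), we obtain

$$c\,m\|\Delta\|_2^2+\Big(V-t_0\sum_i r_i\Big)\le Z_1(\Delta), \tag{A2}$$

where both terms on the left are non-negative.

**Lemma A1.** *Under Assumption 1, there is an event $\mathcal E_m$ of probability at least $1-Ce^{-cm}$ on which the optimal solution is unique, all $\|y_i\|<\rho$, every row is a non-zero vertex, and the multiplier in Equation (5) satisfies $cV\le\lambda\le Cm$. In case (ii), also $\sup|\Delta|\le t_0/20$ on $\mathcal E_m$.*

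**Proof.** By Chernoff's bound, $\sum_ir_i\le2mE[r_1]$ outside an event of exponentially small probability. In case (i), every feasible point has $\|y_i\|<\rho$.

In case (ii), $Z_1(G)$ is a sum of independent centered terms. Apply Chernoff's bound on a finite net of $\mathcal G$. For any fixed $\eta>0$, this gives $\sup_{\mathcal G}|Z_1|\le\eta m$ outside an event of exponentially small probability. Then $\|\Delta\|_2^2\le C\eta$ by Equation (A2). Since $\Delta$ is $\rho$-Lipschitz, a small enough $\eta$ ensures

$$\sup|\Delta|\le\min\{t_0/20,\ (\rho-t_0)/2\}.$$

In particular, $\|y_i\|\le\sup H<\rho$.

Lemma 1 now applies in both cases. Almost surely each $q_i\ne0$, so Equation (5) forces $y_i^{\mathrm T}u=H(u)>0$ on a set of positive measure. Hence $y_i$ is a non-zero vertex.

Equation (5) also gives $V=\lambda\int\psi'(H)H\,d\sigma$. Because $t\psi'(t)\ge\psi(t)$ on $[0,\rho]$, this integral lies between $\alpha$ and $\rho\psi'(\rho)$. The bounds on $\lambda$ follow from Equation (A1). ■

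### A3: Proof of Theorem 2

We first need a volume bound that does not depend on the shape of a cell.

**Lemma A2.** *Let $U$ be a random unit vector whose density with respect to $\sigma$ is at most $L$. Then*

$$\mathcal Z=\{E[\vartheta(U)U]:\ \vartheta\text{ measurable},\ 0\le\vartheta\le1\}$$

*lies in the unit ball and has volume at least $c/L$, where $c$ depends only on $k$.*

**Proof.** The inclusion is clear. The set $\mathcal Z$ is compact and convex, and its width in a unit direction $v$ is $E|v^{\mathrm T}U|>0$. Let $v_1,\ldots,v_k$ be the axes of its John ellipsoid, and let $s_1,\ldots,s_k$ be the corresponding widths of $\mathcal Z$. John's theorem gives $\prod_ls_l\le C\operatorname{vol}(\mathcal Z)$.

By Markov's inequality, $U$ lies in the box $Q=\{u:|v_l^{\mathrm T}u|\le2ks_l\text{ for all }l\}$ with probability at least $1/2$. Thus $\sigma(Q)\ge1/(2L)$. The box contains the segment from $0$ to each of its unit vectors, so $\operatorname{vol}(Q)\ge c/L$. Since $\operatorname{vol}(Q)=(4k)^k\prod_ls_l$, the bound follows. ■

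We now prove the theorem. From an instance with few ties we construct many instances with additional tied rows, and we bound their total probability by symmetry.

**Proof.** Let $\beta=\frac12\Pr\{1\le r_1\le2\}$, and let $\gamma\le\beta/8$ be chosen below. Let $\mathcal B$ be the event that $\mathcal E_m$ occurs, at least $\beta m$ of the $r_i$ lie in $[1,2]$, and $N_m>(1-\gamma)m$. By Lemma A1 and Chernoff's bound, it suffices to show that $\Pr(\mathcal B)$ is exponentially small. We may assume $m\ge1/\gamma$, and we put $j=\lceil\gamma m\rceil\le2\gamma m$.

Call a row *repeated* if it equals another row. Call index $i$ *good* if row $i$ is not repeated and $1\le r_i\le2$. On $\mathcal B$, at most $2(m-N_m)<2\gamma m$ rows are repeated. The number of ordered $j$-tuples of distinct good indices is therefore at least

$$(\beta m-2\gamma m-j)^j\ge(\beta m/2)^j.$$

*Step 1: splitting a row.* For a good index $i$, we have $\theta_i=1$ almost everywhere on $S_{y_i}$. Define

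$$\mathcal Z_i(q)=\Big\{\lambda\int_{S_{y_i}}\psi'(H)\,\vartheta\,u\,d\sigma:\ 0\le\vartheta\le1\Big\}\cap\{z:\|z\|\le1\}.$$

The measure $\lambda\psi'(H)\,d\sigma$ on $S_{y_i}$ has density at most $Cm$. By Equation (5), its mass is at least $r_i\ge1$. Scaling it down to a probability measure and applying Lemma A2 gives $\operatorname{vol}(\mathcal Z_i(q))\ge c/m$.

Take $z\in\mathcal Z_i(q)$, with corresponding function $\vartheta$. Replace $q_i$ by $q_i-z$, and add a new fund with objective vector $z$. Then $y$, extended by a copy of $y_i$, is optimal for the enlarged instance. Indeed, $H$ is unchanged, and Equation (5) holds with $1-\vartheta$ and $\vartheta$ on $S_{y_i}$. Several good rows can be split at once.

*Step 2: a lower bound.* For a tuple $I=(i_1,\ldots,i_j)$ of distinct indices, consider the set

$$\{(q,z_1,\ldots,z_j):\ q\in\mathcal B,\ \text{each }i_l\text{ is good},\ z_l\in\mathcal Z_{i_l}(q)\}.$$

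Let $\mathcal A_I$ be its image under the map that replaces $q_{i_l}$ by $q_{i_l}-z_l$ and sets $q_{m+l}=z_l$. This map is linear with determinant one. The ratio $f(q_i-z)f(z)/f(q_i)$ is bounded below by a positive constant on $\|q_i\|\le2$, $\|z\|\le1$. Under the law of $m+j$ independent objective vectors, Fubini's theorem thus gives

$$\Pr(\mathcal A_I)\ge(c_1/m)^j\,\Pr\{\mathcal B,\ \text{each }i_l\text{ is good}\},$$

where $c_1>0$ depends on neither $m$ nor $\gamma$. Summing over $I$,

$$\sum_I\Pr(\mathcal A_I)\ge(c_1\beta/2)^j\Pr(\mathcal B). \tag{A3}$$

*Step 3: an upper bound.* Discard the null set on which Problem $(\mathrm R_{m+j})$ has several optimal solutions. On $\mathcal A_I$, the solution is then the one built in Step 1. Its row $m+l$ equals row $i_l$ and no other row. Hence the solution determines $I$, and the sets $\mathcal A_I$ are disjoint.

On each $\mathcal A_I$, the set of indices of repeated rows has at most $4j$ elements and contains the last $j$ indices. By exchangeability, this random set is uniformly distributed given its size. Therefore

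$$\sum_I\Pr(\mathcal A_I)\le\Big(\frac{4j}{m+j}\Big)^j\le(8\gamma)^j. \tag{A4}$$

Choose $\gamma=\min\{\beta/8,\ c_1\beta/32\}$. Equations (A3) and (A4) give $\Pr(\mathcal B)\le2^{-j}\le2^{-\gamma m}$. ■

### A4: Proof of Theorem 3

For $k=2$, define also $Z_2(G)=\sum_i(r_i^2-2)G(u_i)$. Let $\mathcal N(s,\cdot)$ denote covering numbers in the supremum norm. Bronshtein (1976) proved that

$$\log\mathcal N(s,\mathcal G)\le Cs^{-(k-1)/2}. \tag{A5}$$

We also use the following maximal inequality. Let $\mathcal G'\subset\mathcal G$ consist of functions with $\|G\|_2\le\delta\le1$, and put $J=\int_0^\delta\sqrt{1+\log\mathcal N(s,\mathcal G')}\,ds$. Then

$$E\sup_{\mathcal G'}|Z_l|\le C\big(\sqrt m\,J+J^2/\delta^2\big),\qquad l=1,2. \tag{A6}$$

Lemma 3.4.3 of van der Vaart and Wellner (1996) is this bound with size and bracketing numbers measured by $\|\varphi\|_B^2=2E[e^{|\varphi|}-1-|\varphi|]$. We apply it to $\varphi=w(r)G(u)/8$, where $w(r)$ is $r$ or $r^2-2$. We have $e^{ab}-1-ab\le a^2e^b$ for $0\le a\le1$ and $b\ge0$. Hence $\|\varphi\|_B\le C\|G\|_2$, and a supremum-norm ball of radius $s\le1$ gives a bracket of size at most $Cs$. This yields Equation (A6).

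**Proof of (a).**

*Step 1: distance from the disk.* Let $\delta=m^{-2/5}$, and let $T$ be the supremum of $|Z_1|+|Z_2|$ over $\{G\in\mathcal G:\|G\|_2\le\delta\}$. Equations (A5) and (A6), with $J\le C\delta^{3/4}$, give $E[T]\le Cm^{1/5}$.

For the supremum of a sum of independent centered processes, the $L^2$ norm is at most a constant times the sum of its $L^1$ norm and the $L^2$ norm of the largest summand (van der Vaart and Wellner, 1996, Proposition A.1.6). The last quantity is $O(\log m)$ here. Hence $E[T^2]\le Cm^{2/5}$.

Put $D=\max\{1,\|\Delta\|_2/\delta\}$. Since $\Delta/D\in\mathcal G$, we have $|Z_l(\Delta)|\le TD$. Equation (A2) and $m\delta^2=m^{1/5}$ then give $D\le1+Cm^{-1/5}T$. Consequently,

$$E[D]\le C,\qquad E[Z_2(\Delta)]\le E[TD]\le Cm^{1/5}. \tag{A7}$$

*Step 2: the lower bound.* On $\mathcal E_m$, the polygon $K$ has $N_m$ vertices and contains $0$ in its interior. Its cells are arcs. Each has length less than one, because $z^{\mathrm T}u/\|z\|\ge19/21$ on $S_z$.

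As a function of the angle, $\Delta$ satisfies $\Delta''=-H\le-t_0/2$ on each arc. On an arc of length $\ell$, its second difference with step $\ell/3$ is thus at most $-c\ell^2$. Squaring and integrating over the middle third shows that this arc contributes at least $c\ell^5$ to $\|\Delta\|_2^2$.

The lengths sum to $2\pi$, so $\|\Delta\|_2^2\ge cN_m^{-4}$. Therefore $N_m\ge c\,m^{1/5}D^{-1/2}$ on $\mathcal E_m$. Equation (A7) and Markov's inequality give the lower bound.

*Step 3: perturbations that preserve the cells.* Work on $\mathcal E_m$. Group consecutive arcs into $\lfloor N_m/2\rfloor$ disjoint pairs. For each pair, take the continuous function that has the form $v_z^{\mathrm T}u$ on every arc $S_z$, equals one at the common endpoint of the pair, and vanishes at all other endpoints. Let $\eta$ be any linear combination of these functions.

By Equation (5), each $u_i$ lies in the arc $S_{y_i}$. The same equation gives, for each vertex $z$,

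$$\sum_{i:\,y_i=z}r_i\eta(u_i)=\lambda\int_{S_z}\psi'(H)\eta\,d\sigma,\qquad \sum_{i:\,y_i=z}r_i\le\lambda\int_{S_z}\psi'(H)\,d\sigma. \tag{A8}$$

On each arc, $\eta$ has constant sign and $|\eta|$ is concave in the angle. The mean of $|\eta|$ over the arc is therefore at least half its maximum. Also, $c\le\psi'(H)\le C$. The Cauchy–Schwarz inequality and Equation (A8), summed over the arcs, give

$$\sum_ir_i\eta(u_i)^2\ge c\lambda\|\eta\|_2^2. \tag{A9}$$

Let $W$ be the subspace of those $\eta$ with $\int\psi'(H)\eta\,d\sigma=0$. Then $\dim W\ge(N_m-3)/2$. By Equation (A8), $\sum_ir_i\eta(u_i)=0$ for $\eta\in W$.

*Step 4: curvature of the optimal value.* Fix $\eta\in W$. The gradient of $H$ has a non-zero jump at every endpoint. Hence, for small $|s|$, the function $H+s\eta$ is the support function of the polygon with vertices $z+sv_z$.

Move each row with its vertex. The new constraint value is at most $\alpha(1+Cs^2\|\eta\|_2^2)$. Since $F$ is convex and $F(0)=0$, dividing all rows by $1+Cs^2\|\eta\|_2^2$ restores feasibility. Viewing $V$ as a function of $r_i$ alone, we obtain

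$$V(r_i+s)\ge\frac{V(r_i)+sH(u_i)+s^2\eta(u_i)}{1+Cs^2\|\eta\|_2^2}.$$

This function is convex, so almost surely it has a second-order expansion at $r_i$. Its first derivative is $H(u_i)$ by Equation (A1). Denote its second derivative by $V_{ii}\ge0$. Comparing second-order terms and using $V\le C\lambda$, we find

$$V_{ii}/2\ge\eta(u_i)-C\lambda\|\eta\|_2^2\qquad\text{for all }\eta\in W.$$

Let $\{\eta_b\}$ be an orthonormal basis of $W$. Maximizing over $\eta$ gives $V_{ii}\ge(c/\lambda)\sum_b\eta_b(u_i)^2$. By Equation (A9),

$$\sum_ir_iV_{ii}\ge c\dim W\ge c(N_m-3)/2\qquad\text{on }\mathcal E_m. \tag{A10}$$

*Step 5: integration by parts.* The density of $r_i$ is $re^{-r^2/2}$, and $r_i$ is independent of $u_i$ and of the other data. The derivative $\partial V/\partial r_i$ is bounded and non-decreasing in $r_i$. Its Stieltjes measure dominates $V_{ii}\,dr_i$. Integrating $r^2e^{-r^2/2}$ against this measure by parts gives

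$$E[r_iV_{ii}]\le E[(r_i^2-2)H(u_i)]=E[(r_i^2-2)\Delta(u_i)].$$

Sum over $i$, and use Equations (A7) and (A10):

$$E[N_m]\le3+C\,E[Z_2(\Delta)]+m\big(1-\Pr(\mathcal E_m)\big)\le Cm^{1/5}.$$

**Proof of (b).** Let $\omega=c\,m^{-2/(k-1)}$, with $c$ so small that the $m$ caps $\{u:u_i^{\mathrm T}u>1-\omega\}$ cover at most half of the sphere. Put $t=t_0(1+\omega/4)$. The rows $tu_i$ have constraint value at most

$$\tfrac12\psi(t)+\tfrac12\psi(t(1-\omega))=\alpha-\tfrac14t_0\psi'(t_0)\,\omega+O(\omega^2).$$

They are therefore feasible for large $m$. When $\sum_ir_i\ge m$, which has probability tending to one, Equation (A2) gives

$$Z_1(\Delta)\ge c\,m^{1-2/(k-1)}. \tag{A11}$$

Fix $\zeta\in(0,1)$ and put $n=\lfloor\zeta m/\log m\rfloor$. Let $\mathcal G'\subset\mathcal G$ correspond to convex hulls of $0$ and at most $n$ other points. In addition to Equation (A5), we have $\log\mathcal N(s,\mathcal G')\le nk\log(3/s)$.

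Take $\delta=1$. Use the latter bound for $s\le s_0:=(\zeta m)^{-2/(k-1)}$, and Equation (A5) for $s>s_0$. Since $(k-1)/4>1$, for large $m$ we get

$$J\le Cs_0\sqrt{\zeta m}=C(\zeta m)^{\kappa},\qquad \kappa=\frac12-\frac2{k-1}>0,$$

with $C$ independent of $\zeta$. Equation (A6) yields $E\sup_{\mathcal G'}|Z_1|\le C\zeta^\kappa m^{1-2/(k-1)}$.

If $N_m\le n$, then $\Delta\in\mathcal G'$. Equation (A11) and Markov's inequality give $\Pr\{N_m\le n\}\le C\zeta^\kappa+o(1)$. For a small fixed $\zeta$, this is at most $1/2$ for all large $m$. Hence $E[N_m]\ge c\,m/\log m$. ■
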